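# AN AREA LAW FOR THE RATIO ESTIMATOR IN SIMULATION-BASED POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

The ratio estimator of Cooper, Henderson, and Lewis evaluates a policy from $n$ regenerative cycles, using every visit to every state. We determine how likely it is to mislead policy iteration. Although the state space is finite, the answer need not be exponentially small. For any irreducible chain, the probability of an error $\delta$ in a given direction is $\exp\{-(2+o(1))\sqrt{\mathcal A\delta n}\}$ whenever $\mathcal A$, the area of a planar region defined by Perron roots, is finite. When it is infinite, the probability is either exponentially small or of the form $\exp\{-\Theta(n^s)\}$ for a rational $s\in[3/5,1)$ that we identify. The values $3/5$ and $2/3$ both occur. For models with a unique optimal decision rule, these results locate the run lengths at which almost-sure convergence of simulation-based policy iteration breaks down.

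## 1. INTRODUCTION

Simulation-based policy iteration (SBPI) alternates between estimating the relative value function of the current policy and choosing a policy that is greedy for the estimate. Cooper, Henderson, and Lewis [6] showed that, in a recurrent Markov decision process (MDP), it is almost surely absorbed among the optimal decision rules when its error probabilities are summable. They analyzed three estimators and closed by asking which should be used. The simplest to implement is their *ratio estimator*. It modifies an estimator of Cao [5] by using every visit to a state within a regenerative cycle, rather than only the first.

In this article, we ask what the additional visits do to the probability of a wrong decision. It is shown in [6] that the mean squared error after $n$ cycles is $O(1/n)$, so that run lengths with $\sum_j1/n_j<\infty$ suffice. Fang and Cao [9] give sufficient conditions for the convergence of related on-line algorithms, and Singh and Sutton [13] compare the bias and mean squared error of first-visit and every-visit estimators. To our knowledge, the large deviations of the every-visit estimator have not been determined.

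Our first contribution is the limit
$$\lim_{n\to\infty}n^{-1/2}\log P\big(w\cdot(h^n-h)>\delta\big)=-2\sqrt{\mathcal A\delta},$$
valid for every finite irreducible chain and every vector $w$. Here $h^n$ is the ratio estimate of the relative value function $h$. In the simplest case, $\mathcal A$ is the area, within one quadrant, of the set on which a two-parameter tilt of the taboo transition matrix has Perron root at most 1. Our second contribution treats the case $\mathcal A=\infty$, where speeds such as $n^{3/5}$ and $n^{2/3}$ appear. As a consequence, we find MDPs whose critical run lengths have orders $(\log j)^2$, $(\log j)^{5/3}$, and $(\log j)^{3/2}$. In the first regime we obtain the exact constant.

The closest probabilistic work is of two kinds. First, square-root exponents are known for the area under an excursion of a one-dimensional random walk [8,12] and for time averages of the reflected walk [1]. There the state space and the reward are unbounded. Second, Vysotsky [15] and Hu, Li, and Sun [10] connect large deviations of areas to the anisotropic isoperimetric problem of Busemann [4]. They express rates through areas of sublevel sets of a cumulant generating function, for planar walks with independent increments and a deterministic horizon. We use the same connection. However, our increments are Markovian, our horizon is random, and a cycle may cross several communicating classes. This requires an isoperimetric inequality for an *ordered family* of convex sets. For a single sum stopped at a killing time, the tail exponents are the points at which a Perron root equals 1 [2]. For our double sum, an entire arc of such points matters.

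Section 2 fixes notation, and Section 3 gives an elementary counterexample to exponential decay. Section 4 proves the area law for one cycle. Section 5 treats the estimator and the algorithm, and Section 6 concludes.

## 2. THE ESTIMATOR AND THE ALGORITHM

Consider an irreducible chain with transition matrix $P$ on a finite set $\mathbb X$, with reward function $r$ and gain $g$. Fix a reference state $x^*$, and let $h$ solve $h=r-g+Ph$ with $h(x^*)=0$. A *cycle* is the path $X_0=x^*,X_1,\dots,X_{\tau-1}$, where $\tau$ is the first return time to $x^*$. Let $N(x)$ be its number of visits to $x$, and put $m=EN$. For $u,f:\mathbb X\to\mathbb R$, define
$$S(u,f)=\sum_{0\le k\le l<\tau}u(X_k)f(X_l).$$
A subscript $i$ refers to the $i$th of $n$ independent cycles, and a bar denotes their average.

For a nonzero vector $\mu\ge0$, put $f[\mu]=r-(\mu\cdot r)/(\mu\cdot1)$. The ratio estimator of [6, Sect. 5.3] is
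$$h^n(x)=\frac{\sum_{i=1}^nS_i(1_x,f[\bar N])}{\sum_{i=1}^nN_i(x)},$$
with $h^n(x)=1$ if $x$ is not visited. Given $w\in\mathbb R^{\mathbb X}$ and $\mu>0$, put $u[\mu](x)=w(x)/\mu(x)$. Then
$$w\cdot h^n=\frac1n\sum_{i=1}^nS_i(u[\bar N],f[\bar N])\ \text{ if }\bar N>0,\qquad w\cdot h=ES(u[m],f[m]).\tag{2.1}$$
The second identity follows from $f[m]=r-g$ and the Markov property.

We write $\|\cdot\|$ for the maximum norm, and $c,C$ for positive constants that may change from line to line. Let $\epsilon_0=\min_xm(x)/2$. Since $P(\tau>t)\le Ce^{-ct}$, Bernstein's inequality gives
$$P(\|\bar N-m\|>\epsilon)\le Ce^{-cn\epsilon^2},\qquad0<\epsilon\le\epsilon_0.\tag{2.2}$$
Also, for $\mu,\mu'$ within $\epsilon_0$ of $m$,
$$|S(u[\mu],f[\mu])-S(u[\mu'],f[\mu'])|\le C\|\mu-\mu'\|\tau^2.\tag{2.3}$$

Now consider a finite MDP with rewards $r(x,a)$ and transition probabilities $p(y|x,a)$. We assume that it is *recurrent*, meaning that every decision rule induces an irreducible chain. At iteration $j$, SBPI simulates $n_j$ fresh cycles under the current rule $d_j$, where $\{n_j\}$ is deterministic. It then takes $d_{j+1}(x)$ to maximize $r(x,a)+\sum_yp(y|x,a)h^{n_j}(y)$, retaining $d_j(x)$ when possible. We say that SBPI *converges* if $d_j$ is optimal for all large $j$.

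Suppose that the optimal rule $d^*$ is unique, and let $h$ be its relative value function. For $a\ne d^*(x)$, set
$$w_{x,a}=p(\cdot|x,a)-p(\cdot|x,d^*(x)),\qquad\Delta_{x,a}=r(x,d^*(x))-r(x,a)-w_{x,a}\cdot h.$$
The optimality equations and uniqueness imply that $\Delta_{x,a}>0$. The probability of leaving $d^*$ after a run of $n$ cycles is
$$\chi(n)=P\big(w_{x,a}\cdot(h^n-h)>\Delta_{x,a}\text{ for some }(x,a)\big).\tag{2.4}$$

**LEMMA 2.1:** *Suppose that $d^*$ is unique and $n_j\to\infty$. SBPI converges with probability 1 if $\sum_j\chi(n_j)<\infty$, and with probability 0 otherwise.*

PROOF: We have
$$P(d_j=d^*\text{ for all }j\ge J)=P(d_J=d^*)\prod_{j\ge J}(1-\chi(n_j)).$$
Because the estimator is consistent, $P(d_J=d^*)\to1$ by [6, Remark 4.4]. The product tends to 1 if the series converges, and it vanishes for every $J$ otherwise. ■

## 3. A COUNTEREXAMPLE

The first-visit estimator is a function, continuous at the mean, of averages of cycle quantities bounded by $C\tau$. Its error probabilities are therefore exponentially small. By [6, Lemma 5.1 and Thm. 4.2], SBPI converges almost surely whenever
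$$\sum_j\max_dP(\|h_d^{n_j}-h_d\|>\delta)<\infty\quad\text{for every }\delta>0.\tag{3.1}$$
So $n_j/\log j\to\infty$ suffices with first visits. It does not suffice for the ratio estimator, as the three-state MDP of [6, Sect. 3] shows.

Let $p\in(\frac12,1)$, $q=1-p$, and $x^*=1$. The reward is 0 in state 1 and is 1 in states 2 and 3. States 2 and 3 repeat with probabilities $p$ and $q$, respectively, and otherwise lead to state 1. From state 1, the optimal action leads to $(2,3)$ with probabilities $(p,q)$, and the other action does so with probabilities $(q,p)$. Under the optimal rule, $m(3)=q/p$ and, with $f_0=1-g=pq/(1-pq)$,
$$h(2)=f_0/q,\qquad h(3)=f_0/p.$$
The algorithm errs exactly when $h^n(3)>h^n(2)$.

Condition the first cycle to spend exactly $L=\lceil t\sqrt n\rceil$ steps in state 3, an event of probability $pq^L$. By the law of large numbers for the other cycles, $\bar N\to m$ and $h^n(2)\to h(2)$ in probability. However, the first cycle contributes $L(L+1)/2$ terms to the numerator of $h^n(3)$, so
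$$h^n(3)\to h(3)+\frac{f_0t^2}{2m(3)}.$$
This limit exceeds $h(2)$ when $t^2>2(p-q)/p^2$. Hence
$$\liminf_{n\to\infty}n^{-1/2}\log\chi(n)\ge-\frac{\sqrt{2(p-q)}}{p}\log\frac1q.\tag{3.2}$$
Thus, if $n_j\sim(\log j)^{3/2}$, SBPI converges with probability 1 using first visits, and with probability 0 using every visit.

*Remark 3.1:* The proof of [6, Prop. 5.9] states that $S(1_x,r-g)$ has a finite moment generating function near the origin. This fails for $x=3$ above. That proposition is unaffected, since its argument needs only moments of this variable.

## 4. THE AREA LAW

In this section, we fix arbitrary $u,f:\mathbb X\to\mathbb R$ and find the tail of $S=S(u,f)$. Write $v(x)=(u(x),f(x))$.

Remove $x^*$ from the transition graph. A *class* is a strongly connected component of the remaining graph that contains at least one edge, possibly a self-loop. A sequence of classes is *admissible* if each can be reached from its predecessor without visiting $x^*$. Consecutive repetitions are allowed.

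For a class $G$ and $\theta\in\mathbb R^2$, let $\Lambda_G(\theta)$ be the logarithm of the Perron root of
$$Q_G(\theta)=\big(P(x,y)e^{\theta\cdot v(y)}\big)_{x,y\in G}.$$
The function $\Lambda_G$ is smooth and convex (see [7, Sect. 3.1]), and $\Lambda_G(0)<0$. Therefore
$$K_G=\{\theta:\Lambda_G(\theta)\le0\}$$
is a closed convex neighborhood of the origin. Its radial function
$$R_G(\varphi)=\sup\{t\ge0:t(\cos\varphi,\sin\varphi)\in K_G\}$$
is continuous, with values in $(0,\infty]$. Define
$$\mathcal A(u,f)=\inf\ \frac12\sum_{i=1}^I\int_{\varphi_{i-1}}^{\varphi_i}R_{G_i}(\varphi)^2\,d\varphi,\tag{4.1}$$
where the infimum is over admissible $G_1,\dots,G_I$ and angles satisfying
$$\varphi_0\in\{0,\pi\},\qquad\varphi_0\le\varphi_1\le\dots\le\varphi_I=\varphi_0+\pi/2.\tag{4.2}$$
Thus $\mathcal A\in(0,\infty]$, with $\mathcal A=\infty$ if there is no class. If there is exactly one class, then
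$$\mathcal A=\min\big\{\operatorname{area}(K_G\cap[0,\infty)^2),\ \operatorname{area}(K_G\cap(-\infty,0]^2)\big\}.$$

For vectors $e_i=(a_i,b_i)$, define
$$\Phi(e_1,\dots,e_I)=\sum_{i<i'}a_ib_{i'}+\frac12\sum_ia_ib_i.$$
Two immediate properties of the double sum $S$, along any sequence of $\tau$ states, will be used repeatedly.

- **(P1)** Deleting one term of the sequence changes $S$ by at most $C\tau$.
- **(P2)** If the sequence is cut into consecutive blocks with lengths $\ell_i$ and $v$-sums $e_i$, then $|S-\Phi(e_1,\dots,e_I)|\le C\sum_i\ell_i^2$.

We begin with the isoperimetric inequality.

**LEMMA 4.1:** *Let $K_1,\dots,K_I\subset\mathbb R^2$ be compact convex neighborhoods of the origin, with radial functions $R_i$ and support functions $\sigma_i(e)=\max_{\theta\in K_i}\theta\cdot e$. Let $\mathcal A'$ be the minimum of $\frac12\sum_i\int_{\varphi_{i-1}}^{\varphi_i}R_i^2\,d\varphi$ subject to (4.2). Then, for all $e_1,\dots,e_I$,*
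$$4\mathcal A'\,\Phi(e_1,\dots,e_I)\le\Big(\sum_i\sigma_i(e_i)\Big)^2.$$

PROOF: Let $e$ maximize $\Phi$ on the compact convex set $\{\sum_i\sigma_i(e_i)\le1\}$. The maximum $\Phi^*$ is positive, so $\sum_i\sigma_i(e_i)=1$. By homogeneity, it suffices to prove that $\mathcal A'\le1/(4\Phi^*)$.

For every feasible $e'$, we have $\nabla\Phi(e)\cdot e'\le\nabla\Phi(e)\cdot e=2\Phi^*$. Put $\theta_i=\nabla_{e_i}\Phi(e)/(2\Phi^*)$. Taking $e'$ with a single nonzero component shows that $\theta_i\cdot y\le\sigma_i(y)$ for all $y\in\mathbb R^2$. Since $\sum_i\theta_i\cdot e_i=1$, it follows that $\theta_i\cdot e_i=\sigma_i(e_i)$ for every $i$.

Consider the polygonal path with vertices
$$z_i=\frac1{2\Phi^*}\Big(\sum_{i'>i}b_{i'},\ \sum_{i'\le i}a_{i'}\Big),\qquad0\le i\le I.$$
Its $i$th edge has midpoint $\theta_i$ and displacement $(-b_i,a_i)/(2\Phi^*)$. If $e_i\ne0$, this edge lies on the supporting line $\{z:z\cdot e_i=\sigma_i(e_i)\}$, and so it avoids the interior of $K_i$. Moreover, for $z$ on this edge,
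$$\det(z,z_i-z_{i-1})=\sigma_i(e_i)/(2\Phi^*)>0.$$
The path therefore avoids the origin and turns strictly counterclockwise about it. The total area swept by its radius vector, counted with multiplicity, is $\sum_i\sigma_i(e_i)/(4\Phi^*)=1/(4\Phi^*)$.

The path begins on the horizontal axis and ends on the vertical axis. Its polar angle thus starts at $0$ or $\pi$ and increases by at least $\pi/2$. On edge $i$, its radius at angle $\varphi$ is at least $R_i(\varphi)$. Hence the first quarter turn already sweeps an area of at least $\mathcal A'$. ■

We can now prove the main result of this section.

**THEOREM 4.2:** *For every finite irreducible chain and all $u,f$,*
$$\lim_{z\to\infty}z^{-1/2}\log P(S(u,f)>z)=-2\sqrt{\mathcal A(u,f)}.$$

PROOF: If there is no class, then $\tau$ is bounded and the claim is trivial. Suppose that there is a class.

For $\rho>0$, let $K_G^\rho$ be the intersection of $K_G$ with the closed disk of radius $\rho$ about the origin. Let $\sigma_G^\rho$ be its support function, and define $\mathcal A_\rho$ by (4.1) with $\min(R_G,\rho)$ in place of $R_G$. Repeated classes can be merged, so only finitely many sequences matter in (4.1). For each sequence, the truncated objectives are continuous on the compact set (4.2) and increase to the untruncated objective. Consequently, $\mathcal A_\rho\uparrow\mathcal A$, and the infimum in (4.1) is attained.

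*Upper bound.* Fix $\rho$, $T$, and a small $\eta>0$. Choose finite sets $\Theta_G\subset K_G^\rho$ such that
$$\max_{\theta\in\Theta_G}\theta\cdot e\ge(1-\eta)\sigma_G^\rho(e)\quad\text{for all }e.$$

Consider a cycle with $\tau\le T\sqrt z$ and $S>z$. It never reenters a class that it has left, and it visits each state outside the classes at most once. Delete the latter states, and cut each sojourn in a class at the times divisible by $\lceil\eta\sqrt z\rceil$. This produces $I\le T/\eta+|\mathbb X|+1$ blocks, with admissible classes $G_i$ and $v$-sums $e_i$.

By (P1) and (P2), $\Phi(e_1,\dots,e_I)\ge(1-C_0T\eta)z$ for large $z$, where $C_0$ depends only on $v$. Take $\eta<\min\{1,1/(C_0T)\}$. Lemma 4.1 then provides $\theta_i\in\Theta_{G_i}$ with
$$\sum_i\theta_i\cdot e_i\ge2(1-\eta)\sqrt{\mathcal A_\rho(1-C_0T\eta)z}.\tag{4.3}$$

The number of possible choices of the time intervals, the classes, and the $\theta_i$ is polynomial in $z$. Fix one choice. The positive Perron vector $\psi$ of $Q_{G_i}(\theta_i)$ satisfies $Q_{G_i}(\theta_i)\psi\le\psi$, so the powers of this matrix are bounded. By the Markov property,
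$$E\Big[e^{\sum_i\theta_i\cdot e_i};\ X\text{ is in }G_i\text{ throughout interval }i,\text{ for all }i\Big]\le C,$$
with $C$ independent of $z$. Markov's inequality applied to (4.3), a union bound, and the geometric tail of $\tau$ now give
$$\limsup_{z\to\infty}z^{-1/2}\log P(S>z)\le-\min\Big\{cT,\ 2(1-\eta)\sqrt{\mathcal A_\rho(1-C_0T\eta)}\Big\}.$$
Let $\eta\to0$, and then let $T,\rho\to\infty$.

*Lower bound.* Suppose that $\mathcal A<\infty$. Take a minimizer in (4.1) and discard its angular intervals of length zero.

Each $R_{G_i}$ is finite on $[\varphi_{i-1},\varphi_i]$. Indeed, if $R_{G_i}(\varphi^*)=\infty$, then $K_{G_i}$ contains a half-strip around that ray. This gives $R_{G_i}(\varphi)\ge c/|\varphi-\varphi^*|$ near $\varphi^*$, which is not square integrable on either side. We may therefore differentiate (4.1) with respect to an interior angle, obtaining $R_{G_i}(\varphi_i)=R_{G_{i+1}}(\varphi_i)$. So the selected boundary arcs join into a continuous curve.

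On $\partial K_G$, convexity gives $\theta\cdot\nabla\Lambda_G(\theta)\ge-\Lambda_G(0)>0$. The field $(-\partial_2\Lambda_G,\partial_1\Lambda_G)$ is tangent to $\partial K_G$ and has positive angular velocity $\theta\cdot\nabla\Lambda_G/|\theta|^2$. Following these fields along the successive arcs parametrizes the curve as $\theta(t)=(\xi(t),\zeta(t))$, $0\le t\le t^*<\infty$, with $\zeta(0)=\xi(t^*)=0$.

Put $V(t)=\nabla\Lambda_G(\theta(t))=(\dot\zeta,-\dot\xi)$, where $G$ is the class of the current arc. The curve sweeps area $\mathcal A$, and $\xi\zeta$ vanishes at both ends. Hence
$$\int_0^{t^*}\theta\cdot V\,dt=\int(\xi\,d\zeta-\zeta\,d\xi)=2\mathcal A,\qquad\iint_{t<t'}V_1(t)V_2(t')\,dt\,dt'=-\int\zeta\,d\xi=\mathcal A.$$
Fix $\eta\in(0,\mathcal A)$. Passing to Riemann sums and relabeling, we obtain admissible classes $G_i$, points $\theta_i\in\partial K_{G_i}$, and times $t_i>0$ such that the vectors $e_i=t_i\nabla\Lambda_{G_i}(\theta_i)$ satisfy
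$$\sum_i\theta_i\cdot e_i<2\mathcal A+\eta,\qquad\Phi(e_1,\dots,e_I)>\mathcal A-\eta.\tag{4.4}$$

Let $\psi$ be the Perron vector of $Q_{G_i}(\theta_i)$. The matrix $P(x,y)e^{\theta_i\cdot v(y)}\psi(y)/\psi(x)$ is stochastic and irreducible on $G_i$. Differentiating the eigenvalue equation shows that the stationary mean of $v$ under this matrix is $\nabla\Lambda_{G_i}(\theta_i)$.

Given $\eta'>0$, consider the event that the original chain, started anywhere in $G_i$, stays there for $\lfloor t_iL\rfloor$ steps and accumulates a $v$-sum within Euclidean distance $\eta'L$ of $Le_i$. By the ergodic theorem and a change of measure, its probability for large $L$ is at least
$$c\exp\{-L(\theta_i\cdot e_i+|\theta_i|\eta')\}.$$

Join these blocks into a cycle by paths of at most $|\mathbb X|$ steps each, which admissibility permits. If $\eta'$ is small, then (P1), (P2), and (4.4) yield
$$P\big(S>(\mathcal A-\eta)L^2\big)\ge e^{-(2\mathcal A+\eta)L}$$
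for all large $L$. Take $L=\sqrt{z/(\mathcal A-\eta)}$ and let $\eta\to0$. ■

*Remark 4.3:* The area is nontrivial even for independent states. Suppose that each step leads to $y_1$, $y_2$, or $x^*$ with positive probabilities $p_1$, $p_2$, and $1-p_1-p_2$. Take $u=1_{y_1}$ and $f=1_{y_2}$. Then $K_G=\{(\xi,\zeta):p_1e^\xi+p_2e^\zeta\le1\}$. Integration and Euler's reflection formula for the dilogarithm give
$$\mathcal A=\log p_1\log p_2+\operatorname{Li}_2(p_1)+\operatorname{Li}_2(p_2)-\pi^2/6.$$

## 5. ERROR PROBABILITIES AND RUN LENGTHS

We now pass from one cycle to $n$ cycles. We need a logarithmic form of the one-big-jump principle, which goes back to Nagaev [11]. A short proof is included for completeness.

**LEMMA 5.1:** *Let $Y,Y_1,Y_2,\dots$ be i.i.d. with mean zero and finite variance. Suppose that $\limsup_{z\to\infty}z^{-1/2}\log P(Y>z)\le-\lambda$, where $\lambda\in(0,\infty]$. If $\liminf_ny_n/n>0$, then*
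$$\limsup_{n\to\infty}y_n^{-1/2}\log P(Y_1+\dots+Y_n>y_n)\le-\lambda.$$
*If the hypothesis holds as a limit equal to $-\lambda$, then so does the conclusion.*

PROOF: Fix $0<\lambda'<\lambda$ and put $t=\lambda'/\sqrt{y_n}$. On $\{Y\le y_n\}$,
$$e^{tY}\le1+tY+t^2Y^2e^{\lambda'\sqrt{Y^+}}.$$
Since $E[Y;Y\le y_n]\le0$, we get $E[e^{tY};Y\le y_n]\le1+Ct^2$. The probability in question is therefore at most
$$nP(Y>y_n)+\exp\{-\lambda'\sqrt{y_n}+Cnt^2\},$$
and $nt^2$ is bounded. For any $\eta>0$, the probability is at least $P(Y>(1+\eta)y_n)\,P(Y_2+\dots+Y_n>-\eta y_n)$, and the last factor tends to 1. ■

### 5.1. The Square-Root Speed

Fix $w$, and write $\mathcal A_w=\mathcal A(u[m],f[m])$. We abbreviate $S_i=S_i(u[m],f[m])$ and $\hat S_i=S_i(u[\bar N],f[\bar N])$.

**THEOREM 5.2:** *For every finite irreducible chain, every $w$, and every $\delta>0$,*
$$\lim_{n\to\infty}n^{-1/2}\log P\big(w\cdot(h^n-h)>\delta\big)=-2\sqrt{\mathcal A_w\delta}.$$

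PROOF: By (2.1), Theorem 4.2, and Lemma 5.1, the assertion holds for every $\delta$ with $\bar S$ in place of $w\cdot h^n$. For $\eta>0$ and $\epsilon\le\epsilon_0$, (2.1)–(2.3) give
$$P(|w\cdot h^n-\bar S|>\eta)\le Ce^{-cn\epsilon^2}+P\Big(\sum_i\tau_i^2>\frac{\eta n}{C\epsilon}\Big).$$
For small $\epsilon$ and large $n$, Lemma 5.1 applied to $\tau^2-E\tau^2$ bounds the last term by $\exp\{-c\sqrt{\eta n/\epsilon}\}$, with $c$ independent of $\epsilon$. Since $\epsilon$ is arbitrary,
$$n^{-1/2}\log P(|w\cdot h^n-\bar S|>\eta)\to-\infty.$$
Apply the assertion for $\bar S$ at the levels $\delta\pm\eta$, and let $\eta\to0$. ■

### 5.2. The Intermediate Speeds

An infinite area does not imply exponential decay. A small deviation of $\bar N$ perturbs the functions $u$ and $f$ in (2.1), and a long cycle can amplify the perturbation. We now measure this effect.

A *loop* is a simple directed circuit of the transition graph that avoids $x^*$. For a loop $\gamma$, let $v_\gamma=(u_\gamma,f_\gamma)=\sum_{x\in\gamma}v(x)$. A sequence of loops is admissible if the sequence of their classes is. Define
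$$M(u,f)=\max\Phi(t_1v_{\gamma_1},\dots,t_Iv_{\gamma_I}),$$
where the maximum is over admissible sequences of distinct loops and weights $t_i\ge0$ with $\sum_it_i\le1$. Set $M=0$ if there are no loops.

Allowing repeated loops does not increase $M$. Indeed,
$$\Phi(e_1,\dots,e_I)=\frac12\Big(\sum_ia_i\Big)\Big(\sum_ib_i\Big)+\frac12\sum_{i<i'}\det(e_i,e_{i'}).$$
This expression is affine under a transfer of weight between two copies of a loop, so one copy can be eliminated without decreasing it.

**LEMMA 5.3:** *The following hold with $C$ uniform over bounded sets of $(u,f)$.*

1. *Every cycle satisfies $S(u,f)\le M(u,f)\tau^2+C\tau$.*
2. *For each $L\ge1$, some cycle of length at most $CL$ and probability at least $e^{-CL}$ satisfies $S(u,f)\ge M(u,f)L^2-CL$.*

PROOF: Let $(U_l,F_l)=\sum_{k\le l}v(X_k)$, so that $S=\sum_{l<\tau}U_l(F_l-F_{l-1})$. Erase loops from the cycle as they close, and let $(\tilde U_l,\tilde F_l)$ be the sum of $v_\gamma$ over the loops erased by time $l$. The surviving path is self-avoiding, so $U-\tilde U$ and $F-\tilde F$ are bounded. All four sequences have bounded increments.

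Replacing $U$ by $\tilde U$ thus changes $S$ by $O(\tau)$. By summation by parts, so does then replacing $F$ by $\tilde F$. Hence
$$S=\sum_{i\le i'}u_{\gamma_i}f_{\gamma_{i'}}+O(\tau)=\Phi(v_{\gamma_1},\dots,v_{\gamma_I})+O(\tau),$$
where the erased loops $\gamma_1,\dots,\gamma_I$ form an admissible sequence and $I\le\tau$. Since this value of $\Phi$ is at most $MI^2$, part 1 follows.

For part 2, take a maximizer in the definition of $M$. Traverse $\gamma_i$ exactly $\lfloor t_iL\rfloor$ times, and link the loops to one another and to $x^*$ by shortest paths. Apply (P1) to the links and (P2) to the individual traversals. Merging consecutive parallel vectors leaves $\Phi$ unchanged, so $S=ML^2+O(L)$. Each of the $O(L)$ transitions has probability bounded below. ■

Let $\mathbb H$ be the affine hull of the possible values of $N$. It contains $m$ and $\bar N$. For $0\le\epsilon\le\epsilon_0$, put
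$$B(\epsilon)=\max\{M(u[\mu],f[\mu]):\mu\in\mathbb H,\ \|\mu-m\|\le\epsilon\}.$$
This function is nondecreasing, and $B(\epsilon)\le B(0)+C\epsilon$. By the Tarski–Seidenberg theorem [3, Chap. 2], it is semialgebraic. As $\epsilon\downarrow0$, a semialgebraic function either vanishes identically or is asymptotic to a nonzero multiple of $\epsilon^\nu$ for some rational $\nu$ (see [14]).

We call this exponent $\nu=\nu_w$ the *order* of $w$, and we set $\nu=\infty$ if $B$ vanishes near 0. Note that $\nu=0$ if $B(0)>0$, and that $\nu\ge1$ otherwise.

**THEOREM 5.4:** *Fix $w$ and $\delta>0$. If $\nu<\infty$, then there are $c,C>0$ such that, for all large $n$,*
$$e^{-Cn^s}\le P\big(w\cdot(h^n-h)>\delta\big)\le e^{-cn^s},\qquad s=\frac{\nu+2}{\nu+4}.$$
*If $\nu=\infty$, the upper bound holds with $s=1$. Moreover, $\nu=0$ if and only if $\mathcal A_w<\infty$. In particular, no exponent $s\in(1/2,3/5)$ is possible.*

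PROOF: If $B(0)>0$, then Lemma 5.3 gives $P(S_1>z)\ge e^{-C\sqrt z}$ for large $z$. If $B(0)=0$, it gives $S_1\le C\tau_1$. Theorem 4.2 now shows that $\nu=0$ exactly when $\mathcal A_w<\infty$, and Theorem 5.2 settles that case.

Suppose that $\nu>0$. If $\nu<\infty$, put $\epsilon=n^{-1/(\nu+4)}$, so that
$$n\epsilon^2=n^s\asymp\sqrt{n/B(\epsilon)}.\tag{5.1}$$
If $\nu=\infty$, let $\epsilon>0$ be a small constant with $B(\epsilon)=0$.

*Upper bound.* By (2.2), we may restrict attention to the event $\|\bar N-m\|\le\epsilon$. Use (2.3) for the cycles with $\tau_i\le T$ and Lemma 5.3 for the others. This gives
$$\hat S_i\le Z_i+C\epsilon T^2+B(\epsilon)\tau_i^2,\qquad Z_i=S_i1\{\tau_i\le T\}+C\tau_i1\{\tau_i>T\}.$$
Fix $T$ so large that $EZ_1<w\cdot h+\delta/4$. We have $C\epsilon T^2<\delta/4$ for large $n$ if $\nu<\infty$, and by the choice of $\epsilon$ if $\nu=\infty$. An error larger than $\delta$ then requires either
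$$\bar Z>EZ_1+\delta/4\qquad\text{or}\qquad B(\epsilon)\sum_i\tau_i^2>\delta n/4.$$
The first event is exponentially unlikely, because $Z_1$ has a finite moment generating function near 0. The second is impossible if $\nu=\infty$. Otherwise, since $B(\epsilon)\to0$, Lemma 5.1 and (5.1) bound its probability by $e^{-cn^s}$.

*Lower bound.* Let $0<\nu<\infty$. Choose $\mu\in\mathbb H$ attaining $B(\epsilon)$, and put $L=\sqrt{(\delta+1)n/B(\epsilon)}$. Then $L\asymp n^s$, so $\sqrt n=o(L)$ and $L=o(n)$. Divide the cycles into three groups, of sizes $1$, $n'$, and $n''=\lceil DL\rceil$, where the constant $D$ is chosen below. The first group supplies a long cycle, the second moves $\bar N$ near $\mu$, and the third removes the remaining discrepancy.

Prescribe the first cycle to be the one given by Lemma 5.3 for $(u[\mu],f[\mu])$. This has probability at least $e^{-CL}$, and
$$S_1(u[\mu],f[\mu])\ge(\delta+1)n-CL.\tag{5.2}$$

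For the second group, require that
$$\Big\|\sum N_i-n'\mu\Big\|\le L,\qquad\sum\tau_i^2\le2nE\tau^2,\qquad\sum S_i\ge n'\,w\cdot h-n/2.\tag{5.3}$$
To bound the probability of (5.3), tilt the law of a cycle by a factor proportional to $e^{\lambda\cdot N}$. The covariance of $N$ is positive definite on the linear space $\mathbb H-m$. By the inverse function theorem, some $\lambda$ with $\|\lambda\|\le C\epsilon$ makes the tilted mean of $N$ equal to $\mu$.

As $n\to\infty$, the tilted moments of $\tau$ and $S$ converge to the original ones. By Chebyshev's inequality, (5.3) therefore has tilted probability tending to 1. Jensen's inequality gives $Ee^{\lambda\cdot(N-m)}\ge1$. Hence, on (5.3), the likelihood ratio of the original law to the tilted law is at least
$$\exp\Big\{-\lambda\cdot\sum(N_i-m)\Big\}\ge\exp\{-C\epsilon(n\epsilon+L)\}.$$
So (5.3) has probability at least $e^{-Cn^s}$.

For the third group, note that $m$ is in the relative interior of the convex hull of the values of $N$. Otherwise, some nonconstant linear function of $N$ would be almost surely at least its mean. Hence there is a fixed finite set $\mathcal C$ of possible cycles whose count vectors have a convex hull containing a neighborhood of $m$ in $\mathbb H$.

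Given the first two groups, let $y$ be $n\mu$ minus their total count vector. Then $y/n''\in\mathbb H$ and $\|y/n''-\mu\|\le C/D$, with $C$ independent of $D$. For a large fixed $D$ and all large $n$, the vector $y/n''$ thus lies in that convex hull. Rounding its convex weights gives $n''$ cycles from $\mathcal C$ whose total count is $y+O(1)$. Prescribing these cycles has conditional probability at least $e^{-Cn''}$.

The event that we have constructed has probability at least $e^{-Cn^s}$, and on it $\|\bar N-\mu\|=O(1/n)$. By (2.3) and (5.2),
$$\hat S_1\ge(\delta+1)n-O(L)-O(L^2/n)=(\delta+1)n-o(n).$$
By (2.3) and (5.3), the second group contributes at least $n\,w\cdot h-n/2-o(n)$ to $\sum_i\hat S_i$. The third contributes $O(L)=o(n)$. Therefore $w\cdot(h^n-h)\ge\delta+\frac12-o(1)$, which exceeds $\delta$ for large $n$. ■

### 5.3. Critical Run Lengths

Return to a recurrent MDP with a unique optimal rule $d^*$. Computing areas and orders for the chain induced by $d^*$, put
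$$\kappa=2\min_{x,\ a\ne d^*(x)}\sqrt{\mathcal A_{w_{x,a}}\Delta_{x,a}},\qquad\nu^*=\min_{x,\ a\ne d^*(x)}\nu_{w_{x,a}}.$$
By Theorem 5.4, $\kappa$ is finite exactly when $\nu^*=0$.

**THEOREM 5.5:** *Suppose that SBPI uses the ratio estimator and that $n_j\to\infty$.*

1. *If $\nu^*=0$, then SBPI converges with probability 1 when $\liminf_jn_j/(\log j)^2>\kappa^{-2}$, and with probability 0 when $\limsup_jn_j/(\log j)^2<\kappa^{-2}$.*
2. *If $0<\nu^*<\infty$, put $\ell_j=(\log j)^{(\nu^*+4)/(\nu^*+2)}$. There are $0<c_1\le c_2<\infty$ such that SBPI converges with probability 1 when $\liminf_jn_j/\ell_j>c_2$, and with probability 0 when $\limsup_jn_j/\ell_j<c_1$.*
3. *If $\nu^*=\infty$, then SBPI converges with probability 1 when $\liminf_jn_j/\log j$ is sufficiently large.*

PROOF: The probability (2.4) lies between the maximum and the sum of finitely many probabilities covered by Theorems 5.2 and 5.4. In the three cases, respectively, $-\log\chi(n)$ is asymptotic to $\kappa\sqrt n$, is of order $n^{(\nu^*+2)/(\nu^*+4)}$, and is at least $cn$ for large $n$. Each convergence hypothesis gives $\chi(n_j)\le j^{-1-\eta}$ eventually, for some $\eta>0$. Each nonconvergence hypothesis gives $\chi(n_j)\ge1/j$ eventually. Apply Lemma 2.1. ■

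For the MDP of Section 3, $w=(0,q-p,p-q)$ and $\Delta=(p-q)^2/(1-pq)$. The classes are $\{2\}$ and $\{3\}$, and neither is accessible from the other without passing through $x^*$. The first has infinite area in both quadrants. The second gives the triangle
$$\xi,\zeta\ge0,\qquad\frac{p(p-q)}q\,\xi+f_0\,\zeta\le\log\frac1q.$$
It follows that $\kappa^2=2(p-q)(\log q)^2/p^2$. Thus (3.2) is exact, and the critical run length is
$$\frac{p^2}{2(2p-1)\log^2(1-p)}\,(\log j)^2.\tag{5.4}$$

The intermediate regime occurs with four states. Let $x^*=1$ and $r=(-1,0,2,0)$. State 1 leads to 2 or 3 with equal probabilities, and state 2 leads to 1 or 4 with equal probabilities. State 3 leads to 1, and state 4 leads to 2. Then $g=0$, $h=(0,0,2,0)$, and $\mathbb H$ consists of the vectors
$$\mu=\big(1,\ 1-\xi+\zeta,\ \tfrac12+\xi,\ \tfrac12+\zeta\big),$$
with $m$ corresponding to $\xi=\zeta=0$. The only loop is $\gamma=(2,4)$, so $M=\frac12(u_\gamma f_\gamma)^+$, where $f_\gamma=-4\xi/(3+2\zeta)$.

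Add a second action at state 1, with reward $-2$, in either of the following ways. Both give recurrent MDPs in which the original rule is uniquely optimal.

- Let the action lead to $(2,3,4)$ with probabilities $(\frac34,\frac14,0)$. Then $\Delta=\frac32$ and $u_\gamma=1/(4\mu(2))$, so $\nu^*=1$. The error probability is $\exp\{-\Theta(n^{3/5})\}$, and the critical run length has order $(\log j)^{5/3}$.
- Let the probabilities be $(\frac14,\frac58,\frac18)$. Then $\Delta=\frac34$ and $u_\gamma=-(\xi+\zeta)/(8\mu(2)\mu(4))$, so $\nu^*=2$. The error probability is $\exp\{-\Theta(n^{2/3})\}$, and the critical run length has order $(\log j)^{3/2}$.

*Remark 5.6:* Since $\mathcal A_w$ is always positive, Theorem 5.2 with $w=\pm1_x$ verifies (3.1) whenever $n_j/(\log j)^2\to\infty$. Such run lengths work for every recurrent MDP, whether or not its optimal rule is unique. No fixed multiple of $(\log j)^2$ works for all of them, because the constant in (5.4) diverges as $p\downarrow\frac12$.

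## 6. CONCLUSIONS

Counting every visit allows a cycle of length $L$ to contribute on the order of $L^2$ terms to the ratio estimator. We have found the exact square-root rate that results, expressed as a planar area. We have also identified the speed in every remaining case in which the decay is slower than exponential. These results give one answer to the closing question of [6]: the ratio estimator is simple to implement, but it can require about the square of the run length that suffices for the first-visit estimator.

We have not determined the constants at the intermediate speeds, nor the full set of orders $\nu$ that can occur. The exact threshold for MDPs with several optimal rules also remains open.
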